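# Smoothed complexity of a simplified Newton path following algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplified largest step algorithm of Gonzaga and Bonnans takes $p$ Newton steps with one factorization of the Jacobian. From a well centered point it solves a monotone linear complementarity problem in $\mathrm O(\sqrt nL)$ master iterations, with Q-order $p+1$ under strict complementarity.

We add a long step that uses the same factorization and preserves both guarantees. We then take an arbitrary monotone problem with a central starting point and perturb it by a random rotation of Cauchy type and scale $\sigma$. With one parameter of the algorithm set according to $\sigma$, the expected number of master iterations is $\mathrm O(\sigma^{-12}L\log^4n)$, and the number of backsolves in a long step is polynomial in $1/\sigma$ and $\log n$. For fixed $\sigma$ and $p$, a power of $\log n$ thus replaces $\sqrt n$ in the expected counts of both factorizations and backsolves. The worst-case bound is unchanged.

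*Keywords:* Linear complementarity problem; Interior point algorithm; Simplified Newton method; Smoothed analysis

## 1. Introduction

We consider the problem of finding $x,s\in\mathbb R^n$ with

$$\text{(P)}\qquad xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0,$$

where $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We assume monotonicity: $\Delta x^T\Delta s\ge0$ on the subspace $\mathcal L=\{(\Delta x,\Delta s)\mid Q\Delta x+R\Delta s=0\}$.

Gonzaga and Bonnans [9] showed that reusing a factorization for $p$ steps gives Q-order $p+1$ under strict complementarity, together with the bound of $\mathrm O(\sqrt nL)$ iterations. The local part of their theorem has since been extended to sufficient and degenerate problems, notably by Stoer, Wechs and Mizuno [20] and by Potra and Stoer [18].

The factor $\sqrt n$ has been more resistant. Ma, Végh and Vladu [16] improved the dependence on the handicap of a sufficient matrix, but their bound for monotone problems is still $\mathrm O(\sqrt nL)$. For linear programming, Lee and Sidford [14] replace $n$ by the rank, up to logarithms. Also for linear programming, Jiang, Kyng and Zöcklein [11] use only logarithmically many explicit matrix inversions, each followed by about $n^2$ coordinate updates.

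Random data have long been expected to behave better. Mizuno, Todd and Ye [17] anticipated bounds below $\sqrt n$ from a heuristic assumption made anew at every iteration. Rigorous analyses of random linear programs give $\mathrm O(\sqrt n\log n)$ iterations (Ye [21]), or $\mathrm O(n\log n)$ for an infeasible method (Anstreicher et al. [1]). Smoothed analysis asks for a bound that holds near *every* instance. The smoothed bounds of Spielman and Teng [19] and of Dunagan, Spielman and Teng [7] control $L$ and keep the factor $\sqrt n$, and it is conjectured in [19] that they can be improved.

In this paper we add a long step to the algorithm of [9]. All conclusions of its main theorem survive. In addition, the smoothed numbers of factorizations and backsolves are $L$ times a polynomial in $\log n$ and $1/\sigma$, for fixed $p$ and for every monotone problem with a central starting point. We know of no earlier smoothed bound on the number of Newton systems that is polylogarithmic in the dimension.

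The perturbation is a random rotation of Cauchy type, defined in Section 2. It preserves monotonicity and the starting point, but not sparsity or block structure. It differs from the Gaussian perturbation of [7,19], so we do not settle the conjecture in that model. The bound is useful only when $1/\sigma$ is below a small power of $n$, and we have not optimized the exponents.

Several ingredients are known. The long step uses the smoothing function of Chen and Harker [6], Kanzow [12] and Smale. With equal weights it is a Peaceman–Rachford iteration [15]. A fixed point form of the centrality equations like ours appears in [11]. The use of an inequality that holds only on small sets of indices comes from compressed sensing; see [3]. Conditioning on the central point is done by the Kac–Rice method [2].

**Conventions.** Products, quotients, maxima and absolute values of vectors are taken componentwise, and $e$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The subvector of $g$ indexed by $S$ is $g_S$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$. The constants $c_0,c_1,\dots$ are positive and absolute. Arithmetic is exact, and $n\ge2$.

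## 2. The algorithm with a long step

**Centrality.** Let $F^0$ be the set of $(x,s)>0$ with $Qx+Rs=b$. For $w=(x,s,\mu)$ put $\delta(w)=\|xs/\mu-e\|$. The central point with parameter $\mu$ is the point of $F^0$ with $xs=\mu e$.

**Assumption 1.** A point $w^0=(x^0,s^0,\mu_0)$ with $(x^0,s^0)\in F^0$ and $\delta(w^0)<0.5$ is given.

**Assumption 2.** Problem (P) has a solution with $x+s>0$.

The second assumption is used only for the Q-order. The iterates lie in

$$\mathcal N=\{w\mid (x,s)\in F^0,\ 0<\mu\le\mu_0,\ \delta(w)\le0.5\}.$$

**The Newton system.** For $w\in\mathcal N$ let $\pi=xs/\mu$, so that $\pi_i\in[1/2,3/2]$. In terms of relative changes $u,v$, the Newton system at $w$ with right-hand side $f$ is

$$u+v=f,\qquad (xu,sv)\in\mathcal L.\tag{1}$$

Once the Jacobian at $w$ is factored, each $f$ costs one backsolve. We write $u(f)$ when the right-hand side must be shown. Monotonicity gives

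$$\sum_i\pi_iu_iv_i\ge0,\qquad\text{hence}\qquad \|u\|^2+\|v\|^2\le3\|f\|^2.\tag{2}$$

**The largest step iteration.** Let $\mathrm{LS}(w)=(x_\sharp,s_\sharp,\mu_\sharp)$ be the result of one master iteration of [9, Algorithm 2.2] from $w\in\mathcal N$. It factors the Jacobian at $w$ and may activate a safeguard, which centers and factors again. It then takes up to $p$ steps to the boundary of $\mathcal N$. (If a step reaches an exact solution, we stop.) We need two facts.

- **(LS1)** $\mathrm{LS}(w)\in\mathcal N$ and $\mu_\sharp\le(1-0.1/\sqrt n)\mu$. This is the short step estimate behind [9, Theorem 2.3(i)]: an exact Newton step with at most this reduction has proximity at most $0.6^2/(0.5\cdot0.9\sqrt8)<0.5$.
- **(LS2)** Under Assumption 2 there is $\bar\mu>0$ such that $\mu_\sharp=\mathrm O(\mu^{p+1})$ uniformly over $w\in\mathcal N$ with $\mu\le\bar\mu$. In consecutive applications of LS below $\bar\mu$, the safeguard is activated at most once [9, Corollary 5.6 and Lemma 5.7].

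The long step aims at the products $\gamma xs$, for a vector $\gamma$ that combines a reduction of $\mu$ with a little centering.

**Procedure 2.1** (*Long step*). Data: $w\in\mathcal N$, $\alpha\in(0,1)$.

1. Set $\theta=\alpha^4$, $q=\lceil10\alpha^{-2}\log(n/\alpha)\rceil$ and $\gamma=\exp(-\theta)\,\big((1-\theta)e+\theta/\pi\big)$.
2. Set $\rho=(x/x^0)/(s/s^0)$, $h=\max(e,\alpha\rho)$, $h'=\max(e,\alpha/\rho)$ and $f:=\gamma-e$.
3. For $j=0,\dots,q$:
   - Solve (1) for $u,v$.
   - Find $t\in\mathbb R^n$ such that $(e+u+h't)(e+v+ht)=\gamma$, with both factors positive.
   - Set $f:=f+(h+h')t$.
4. Return $w^+=\big(x(e+u),\ s(e+v),\ \exp(-\theta)\mu\big)$.

**Algorithm 2.2.** Data: $\epsilon>0$, $w^0$, $p\ge1$, $\alpha\in(0,1)$. For $k=0,1,\dots$, until $\mu_k<\epsilon$:

1. Set $w^{k+1}:=\mathrm{LS}(w^k)$.
2. If $\mu_{k+1}>\exp(-\alpha^4)\mu_k$, apply Procedure 2.1 to $w^k$. If it returns $w^+\in\mathcal N$, set $w^{k+1}:=w^+$.

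**Remarks.** The long step reuses the factorization at $w^k$. Each $t_i$ is the larger root of a quadratic, so the work between backsolves is $\mathrm O(n)$. An ordinary simplified Newton step would add $\gamma-(e+u)(e+v)$ to $f$. Our correction agrees with it to first order when $u,v,t$ are small.

**The perturbation.** Suppose that the starting point is central. Dividing $x$ by $x^0$ and $s$ by $s^0$ preserves monotonicity and lets us take $w^0=(e,e,1)$. On $\mathcal L$ we have $\|\Delta x-\Delta s\|\le\|\Delta x+\Delta s\|$, and $\dim\mathcal L\ge n$. Hence the linear equations are equivalent to

$$x-s=U(x+s-2e)\tag{3}$$

for a unique matrix $U$ with $\|U\|\le1$. Conversely, each such $U$ defines a monotone problem $\mathrm P(U)$ with central point $(e,e,1)$.

Let $\|U_0\|\le1$, and let $\Omega_0$ be an orthogonal matrix of order $N\in[n,2n+1]$ with upper left block $U_0$. The orders $2n$ and $2n+1$ are always possible. Let $V$ be uniformly distributed on $\mathrm{SO}(N)$, let $\sigma\in(0,1]$ and $\beta=1-\sigma$, and put

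$$W=(\beta I+V)(I+\beta V)^{-1},\qquad\Omega=W\Omega_0.\tag{4}$$

The *$\sigma$-perturbation* of $\mathrm P(U_0)$ is $\mathrm P(U)$, where $U$ is the upper left $n\times n$ block of $\Omega$.

The matrix $W$ is a rotation. Its angles $\varphi'$ are obtained from the angles $\varphi$ of $V$ by $\tan(\varphi'/2)=\frac{\sigma}{2-\sigma}\tan(\varphi/2)$. Thus $W$ is a matrix analogue of a Cauchy variable: typical angles are of order $\sigma$, but the tails are heavy. Such Möbius images of the uniform law go back to Hua [10] and are used in scattering theory [5].

As $\sigma\to0$, $U\to U_0$ almost surely. For $\sigma=1$ and $N=2n+1$, $U$ is uniformly distributed over all matrices of norm at most one [8]. If $U_0$ is orthogonal, as it is for a linear program, we may take $N=n$. Then $\Delta x^T\Delta s=0$ on $\mathcal L$ also after the perturbation, so no strong monotonicity is introduced.

**Theorem 2.3.** *Let $L=\log_2(\mu_0/\epsilon)\ge1$.*

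(i) *Under Assumption 1, Algorithm 2.2 stops after $\mathrm O(\sqrt nL)$ master iterations. Each uses one factorization (two if the safeguard is activated) and $\mathrm O(p+\alpha^{-2}\log(n/\alpha))$ backsolves.*

(ii) *Under Assumptions 1 and 2 there is $\bar\mu>0$, depending on the problem, $p$ and $\alpha$, such that for $\mu_k\le\bar\mu$ the long step is never called, the safeguard is activated at most once, and $\mu_{k+1}=\mathrm O(\mu_k^{p+1})$.*

(iii) *There is a constant $c_0$ with the following property. For all $U_0$, $\Omega_0$ and $\sigma$ as above and all $\alpha\le c_0\sigma^3/\log n$, the expected number of master iterations on the $\sigma$-perturbation of $\mathrm P(U_0)$, started at $(e,e,1)$, is $\lesssim\alpha^{-4}L$.*

The choice $\alpha=c_0\sigma^3/\log n$ gives $\mathrm O(\sigma^{-12}L\log^4n)$ expected master iterations. For fixed $\sigma$ and $p$, the expected total number of backsolves is $\mathrm O(L\log^7n)$. The algorithm sees only the perturbed problem and a lower bound on $\sigma$.

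The proof has three parts.

- The long step succeeds at points that satisfy two inequalities, which we call regular points (Section 3). A limited number of variables may change by large factors during the step.
- Conditioning on a central point leaves $V$ close to uniform, apart from its action on one vector (Section 4).
- For each $\mu$, with high probability all points of $\mathcal N$ with parameter near $\mu$ are regular (Section 5).

## 3. Analysis of the long step

This section is deterministic. Fix $w\in\mathcal N$. Procedure 2.1 is symmetric under the exchange of $x_i$ and $s_i$, so we may assume $\rho\ge e$. Then

$$h'=e,\qquad e\le h\le\rho,\qquad\alpha\rho\le h\le e+\alpha\rho,\qquad|\gamma_i-1|\le2\theta.$$

**Regular points.** For an integer $\nu\in[0,n]$ define the norm

$$\|u\|_*^2=\|u\|^2+\max_{|S|\le\nu}\sum_{i\in S}\rho_iu_i^2.$$

Let $\kappa\in(0,1]$. We call $w$ *$\kappa$-regular* if the following hold for some $\nu$.

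**(R1)** For every $f$ and every $S$ with $|S|\le\nu$, the solution of (1) satisfies

$$\kappa\sum_{i\in S}\pi_i\Big(\rho_iu_i^2+\frac{v_i^2}{\rho_i}\Big)\le\sum_{i\in S}\pi_iu_iv_i+\sum_{i\notin S}\pi_if_i^2.$$

**(R2)** $\|u(e)\|_*^2\le(\nu+1)\kappa^{-4}$.

The first condition says that any $\nu$ pairs of variables see a strongly monotone problem when the other pairs obey the linearized equations. The second bounds the velocity of the larger variables in terms of the same $\nu$. The right-hand side of (R1) is at most $\frac32\|f\|^2$, so (R1) and (2) imply

$$\|u(f)\|_*^2\le6\|f\|^2/\kappa.\tag{5}$$

**The inner iteration.** To a solution of (1) we associate

$$\xi=\frac{hu-v}{e+h}=u-\frac f{e+h}.$$

**Lemma 3.1.** *The updated value of $f_i$ in Procedure 2.1 is a function $\Psi_i$ of $\xi_i$ alone. It satisfies $|\Psi_i'|\le1+h_i$ and $\Psi_i\big((1-\gamma_i)/(1+h_i)\big)=\gamma_i-1$. If $\theta\le10^{-3}$, then $|\Psi_i'|\le1/4$ on $[-0.02,0.02]$.*

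**Proof.** Drop the index. Put $\hat u=u+t>-1$ and $\hat v=v+ht=\gamma/(1+\hat u)-1$. The updated value is $\hat u+\hat v$, and

$$h\hat u-\hat v=(1+h)\xi.\tag{6}$$

As a function of $\hat u$, the left side maps $(-1,\infty)$ onto $\mathbb R$ and equals $1-\gamma$ at zero. Its derivative is $h+\chi$, where $\chi=\gamma/(1+\hat u)^2$. Hence $\xi$ determines $\hat u$, and

$$|\hat u|\le2|\xi|+2\theta,\qquad\Psi'(\xi)=(1+h)\frac{1-\chi}{h+\chi}.\tag{7}$$

The first bound follows from $|1-\chi|\le h+\chi$, and the stated value corresponds to $\hat u=0$. In the last case $|\hat u|\le0.042$, so $|1-\chi|\le1/8$, while $(1+h)/(h+\chi)\le2$. □

Let $\mathcal T\xi$ be the vector associated with the solution of (1) for $f=\Psi(\xi)$. The loop of Procedure 2.1 iterates $\mathcal T$. For a set $S$ define

$$\|\xi\|_S^2=\sum_{i\in S}\pi_i(1+h_i)\xi_i^2+\frac14\sum_{i\notin S}\pi_i\xi_i^2.$$

**Lemma 3.2.** *Assume (R1), $\alpha\le\kappa/2$, $\theta\le10^{-3}$ and $|S|\le\nu$. If the entries of $\xi$ and $\xi'$ outside $S$ lie in $[-0.02,0.02]$, then*

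$$\|\mathcal T\xi-\mathcal T\xi'\|_S^2\le(1-\alpha^2)\|\xi-\xi'\|_S^2.$$

**Proof.** Let $u,v$ solve (1) for $f=\Psi(\xi)-\Psi(\xi')$. Then $\eta=\mathcal T\xi-\mathcal T\xi'$ equals $(hu-v)/(e+h)$. Put

$$A=\sum_{i\in S}\frac{\pi_if_i^2}{1+h_i},\qquad B=\sum_{i\notin S}\pi_if_i^2,$$

$$D=B+\sum_{i\in S}\pi_iu_iv_i,\qquad E=\sum_{i\in S}\pi_i\Big(\rho_iu_i^2+\frac{v_i^2}{\rho_i}\Big).$$

Lemma 3.1 gives

$$A+4B\le\|\xi-\xi'\|_S^2.\tag{8}$$

By (R1), $D\ge2\alpha E$. Since $1+h_i\ge\max(2,\alpha\rho_i)$, we have $A\le2E/\alpha$, and therefore $D\ge\alpha^2A$.

On $S$ we use the identity

$$(1+h_i)\eta_i^2=\frac{f_i^2}{1+h_i}-2u_iv_i+(h_i-1)u_i^2.$$

It yields

$$\sum_{i\in S}\pi_i(1+h_i)\eta_i^2\le A-2(D-B)+\alpha E\le A+2B-\tfrac32D.$$

Outside $S$ we use $\eta_i^2\le u_i^2+v_i^2$, together with the following consequence of (2):

$$\sum_{i\notin S}\pi_i(u_i^2+v_i^2)=B-2\sum_{i\notin S}\pi_iu_iv_i\le B+2\sum_{i\in S}\pi_iu_iv_i\le2D.\tag{9}$$

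Thus $\|\eta\|_S^2\le A+2B-D\le(1-\alpha^2)(A+4B)$, and (8) finishes the proof. □

The procedure does not know $S$. The next proof shows that the indices that ever leave the interval $[-0.02,0.02]$ form a small enough set.

**Lemma 3.3.** *There is a constant $c_1$ such that $w^+\in\mathcal N$ whenever $w$ is $\kappa$-regular and $\alpha\le c_1\kappa$.*

**Proof.** Take $c_1\le0.01$. Imagine the loop continued indefinitely, and let $f^j,u^j,v^j,\xi^j$ belong to its $j$th solve. Put $\xi^{-1}=(e-\gamma)/(e+h)$. Then $\|\xi^{-1}\|_\infty\le\theta$, $\xi^j=\mathcal T\xi^{j-1}$ for all $j\ge0$, and $\xi^0-\xi^{-1}=u^0$. We have

$$f^0=(\exp(-\theta)-1)e+\theta\exp(-\theta)(1/\pi-e),\qquad\|1/\pi-e\|\le1.$$

So (R2) and (5) give $\|u^0\|_*\le4\theta\kappa^{-2}\sqrt{\nu+1}$. Also $\|u^0\|_S\le\sqrt3\|u^0\|_*$ whenever $|S|\le\nu$.

Let $S_j$ be the set of $i$ with $|\xi_i^l|>0.02$ for some $l\le j$, and let $\eta^j=\sum_{l=0}^j|\xi^l-\xi^{l-1}|$. Every $i\in S_j$ has $\eta_i^j\ge0.01$. We show by induction that $|S_j|\le\nu$, starting from $S_{-1}=\emptyset$.

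Suppose that $S=S_{j-1}$ has at most $\nu$ elements. Lemma 3.2 gives

$$\|\xi^l-\xi^{l-1}\|_S\le(1-\alpha^2)^{l/2}\|u^0\|_S\qquad(0\le l\le j).\tag{10}$$

Summing these inequalities,

$$\|\eta^j\|_S\le2\alpha^{-2}\|u^0\|_S\le14\,\alpha^2\kappa^{-2}\sqrt{\nu+1}\le0.0014\sqrt{\nu+1}.\tag{11}$$

As $\|\eta^j\|^2\le8\|\eta^j\|_S^2$, we get $|S_j|\le0.16(\nu+1)$, and hence $|S_j|\le\nu$.

Consequently (10) and (11) hold for all $j$ with $S=\bigcup_jS_j$. By (11), every $i\in S$ satisfies $1+h_i\le n$, and $\|\xi^j\|_\infty\le\sqrt n$. From (8), (10) and the choice of $q$, the last correction satisfies

$$\|(e+h)t\|=\|f^{q+1}-f^q\|\lesssim\sqrt n\,\|\xi^q-\xi^{q-1}\|_S\lesssim n(\alpha/n)^5.$$

Consider the factors $1+\hat u_i$ and $1+\hat v_i$ in the last pass. Their product is $\gamma_i$. For $i\notin S$ both are at least $0.9$, by (7). For $i\in S$ both are $\lesssim n^{3/2}$, by (6) and (7), and hence both are $\gtrsim n^{-3/2}$. It follows that

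$$e+u^q=(e+\hat u)(e+\varepsilon'),\qquad e+v^q=(e+\hat v)(e+\varepsilon''),\qquad\|\varepsilon'\|+\|\varepsilon''\|\lesssim\alpha^5.$$

For small $c_1$ the point $w^+$ is therefore strictly feasible, and

$$x^+s^+/\mu^+=\big((1-\theta)\pi+\theta e\big)(e+\varepsilon')(e+\varepsilon'').$$

Thus $\delta(w^+)\le(1-\alpha^4)/2+\mathrm O(\alpha^5)\le1/2$ when $c_1$ is small enough. □

## 4. Fixed points of a random orthogonal map

Let $N\ge3$. For unit vectors $a,\omega\in\mathbb R^N$, let $\mathbb H(a,\omega)$ be the uniform law on $\{V\in\mathrm O(N)\mid Va=\omega\}$. In the splitting $\mathbb R\omega\oplus\omega^\perp$, it is the law of $\operatorname{diag}(1,V')V_0$. Here $V_0$ is a fixed orthogonal matrix with $V_0a=\omega$, and $V'$ is uniform on the orthogonal group of $\omega^\perp$.

Given $C$ with $\|C\|<1$, let $C_{ij}$ be the blocks of $V_0C$ in this splitting, so that $C_{11}=a^TC\omega$. Define

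$$C'=C_{22}+C_{21}C_{12}/(1-C_{11}).$$

For $y_1=C_{12}y'/(1-C_{11})$, the matrix $V_0C$ maps $(y_1,y')$ to $(y_1,C'y')$. Hence $\|C'\|<1$.

**Lemma 4.1.** *If $V\sim\mathbb H(a,\omega)$ and $\|C\|<1$, then $\det(I-VC)/(1-a^TC\omega)$ is positive, has mean $1$, and has second moment at most $N$.*

**Proof.** By block elimination the quotient equals $\det(I-V'C')$, which is positive. By invariance we may take $C'$ diagonal, with entries in $[0,1)$. Expand the determinant as

$$\sum_S(-1)^{|S|}\det(V'_{SS})\prod_{i\in S}C'_{ii}.$$

Random sign changes of the rows of $V'$ show that distinct terms are orthogonal in $L^2$. The term $S=\emptyset$ equals $1$, which gives the mean. By the Cauchy–Binet formula and symmetry, $\mathbb E\det(V'_{SS})^2=\binom{N-1}{|S|}^{-1}$. Each of the $N$ possible sizes of $S$ thus contributes at most $1$ to the second moment. □

**Lemma 4.2.** *Let $\psi:\mathbb R^N\to\mathbb R^N$ be continuously differentiable. Assume that $\|\psi'(y)\|<1$ for all $y$, that $\psi(0)\ne0$, and that $\|\psi(y)\|<\|y\|$ for all large $\|y\|$. Let $V$ be uniform on $\mathrm O(N)$.*

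*Then $y=V\psi(y)$ has a unique solution $\bar y$. Its direction $\omega=\bar y/\|\bar y\|$ determines $\bar y$ and is uniform on the sphere. With $\mathbb P_\omega=\mathbb H(\psi(\bar y)/\|\bar y\|,\omega)$, every event $\mathcal A$ satisfies*

$$\mathbb P(\mathcal A\mid\omega)\le\sqrt{N\,\mathbb P_\omega(\mathcal A)}.$$

**Proof.** Brouwer's theorem on a large ball gives a solution, which is nonzero. It is unique because $\psi$ strictly decreases distances. For each unit $\omega$, the function $t-\|\psi(t\omega)\|$ is strictly increasing and has exactly one positive zero. So $\omega$ determines $\bar y$.

Write $a=\psi(y)/\|\psi(y)\|$ and $C=\psi'(y)$. The maps $y\mapsto y-V\psi(y)$ and $y\mapsto y-\|\psi(y)\|\omega$ are injective. Near their zeros they have positive Jacobians $\det(I-VC)$ and $1-a^TC\omega$. By compactness, their inverses $y_1(V,\eta)$ and $y_2(\omega,\eta)$ are defined and jointly continuous for $\eta$ in a fixed ball about zero.

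Let $\phi$ be a probability density supported near zero, and let $H(y,V)$ be bounded and continuous. For fixed $y$ the vector $Va$ is uniform on the sphere. Two changes of variables give

$$\begin{aligned}
\int\phi(\eta)\,\mathbb E H(y_1(V,\eta),V)\,d\eta
&=\int\mathbb E\big[\phi(y-V\psi(y))\,H(y,V)\det(I-VC)\big]\,dy\\
&=\iint\phi(y-\|\psi(y)\|\omega)\,\mathbb E_{\mathbb H(a,\omega)}\big[H(y,V)\det(I-VC)\big]\,dy\,d\omega\\
&=\iint\phi(\eta)\,\mathbb E_{\mathbb H(a,\omega)}\Big[H(y,V)\frac{\det(I-VC)}{1-a^TC\omega}\Big]_{y=y_2(\omega,\eta)}d\eta\,d\omega,
\end{aligned}$$

where $d\omega$ is the uniform probability. Let the support of $\phi$ shrink to zero. By Lemma 4.1, $\omega$ is uniform, and the conditional law of $V$ has a density with respect to $\mathbb P_\omega$ whose second moment is at most $N$. The Cauchy–Schwarz inequality gives the last assertion. □

**Lemma 4.3.** *Let $N\ge4$, $V\sim\mathbb H(a,\omega)$, $\|C\|<1$ and $g\in\mathbb R^N$. Let $y$ solve $y=V(Cy+g)$, and let $P$ be the orthogonal projection onto $\omega^\perp$. On an enlarged probability space, $Py=\lambda PG$, where $G$ is a standard Gaussian vector and $\lambda\ge0$ is a random scalar.*

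**Proof.** Eliminating the component along $\omega$ shows that $y'=Py$ solves $y'=V'(C'y'+g')$ for a deterministic $g'$. If $g'=0$, take $\lambda=0$. Otherwise Lemma 4.2, applied in $\omega^\perp$ to the affine map $y'\mapsto C'y'+g'$, shows that the direction of $y'$ is uniform. We may then identify it with the direction of $PG$. □

The scalar $\lambda$ may depend on $G$. This is harmless, because we use only pointwise inequalities on events defined by $G$.

**Gaussian estimates.** For a matrix $B$, a number $t>0$, and weights $\eta_j\ge0$ that are not all zero,

$$\mathbb P\big(\big|\|BG\|-\|B\|_F\big|>(t+1)\|B\|\big)\le2\exp(-t^2/2),\tag{12}$$

$$\mathbb P\Big(\sum_j\eta_jG_j^2\le\frac12\sum_j\eta_j\Big)\le\exp\Big(-\frac{\sum_j\eta_j}{16\max_j\eta_j}\Big).\tag{13}$$

The first follows from Gaussian concentration and the Poincaré inequality [4], and the second from [13, Lemma 1].

## 5. Acceptance of long steps

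We now prove Theorem 2.3. Until the final paragraph, $n$ exceeds a large absolute constant, $\sigma\ge1/n$, and $V$ in (4) is uniform on the whole group $\mathrm O(N)$. We fix $\mu\in(0,1)$ and put

$$\ell=\log n,\qquad\kappa_0=\sigma^3/\ell,\qquad\vartheta=1-\sqrt\mu.$$

Vectors of $\mathbb R^n$ are extended to $\mathbb R^N$ by zeros. We use the following form of (4): $\zeta=W\xi$ if and only if $\zeta-\beta\xi=V(\xi-\beta\zeta)$.

**Linear equations.** For a diagonal matrix $Z$ with $\|Z\|<1$ define

$$M=(I-Z^2)^{1/2},\quad T=(I-\beta\Omega_0Z)^{-1},\quad C=(\Omega_0Z-\beta I)T,\quad\Phi=(1-\beta^2)T\Omega_0.$$

The singular values of $T$ lie in $[1/2,1/\sigma]$ and those of $\Phi$ in $[\sigma,2]$. Expanding squares gives

$$\|y\|^2-\|Cy\|^2=(1-\beta^2)\|MTy\|^2,\tag{14}$$

so $\|C\|<1$. For each source $g$, the equation

$$\zeta=\Omega(Z\zeta+g)\tag{15}$$

has a unique solution. With $y=\zeta-\beta\Omega_0(Z\zeta+g)$, it is equivalent to

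$$\zeta=T(y+\beta\Omega_0g),\qquad y=V(Cy+\Phi g).\tag{16}$$

Since $\Omega$ is orthogonal, (15) also implies

$$\|M\zeta\|^2=2\zeta^TZg+\|g\|^2.\tag{17}$$

If $g=Mf$, then (17) reads $\|M\zeta-Zf\|=\|f\|$, and so $\|M\zeta\|\le2\|f\|$.

**The central point.** For $z\in\mathbb R^N$ and $i\le n$, let $r_i=(z_i^2+4\mu)^{1/2}$ and $a_i(z)=r_i-2$. Let $a_i(z)=0$ for $i>n$. By (3), the central point of $\mathrm P(U)$ is given by $x_i-s_i=z_i$ and $x_i+s_i=r_i$, where

$$z=\Omega a(z).\tag{18}$$

The derivative $Z_\mu=a'(z)$ is diagonal, with entries $z_i/r_i$ for $i\le n$ and zero otherwise. The corresponding diagonal entries of $M$ are $M_i=2\sqrt\mu/r_i$ for $i\le n$ and $M_i=1$ otherwise. The symbols $M_i$ will always refer to $Z_\mu$. Direct calculation gives

$$\|z\|^2-\|a(z)\|^2=\sum_{i>n}z_i^2+4\sum_{i\le n}(r_i-2\sqrt\mu)-4n\vartheta^2.\tag{19}$$

The map $z\mapsto y=z-\beta\Omega_0a(z)$ is a diffeomorphism, because $\beta\Omega_0a$ is a contraction. Define $\psi(y)=\Omega_0a(z)-\beta z$. Then (18) becomes $y=V\psi(y)$.

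The hypotheses of Lemma 4.2 hold. The derivative of $\psi$ is the matrix $C$ belonging to $a'(z)$. If $\psi(0)=0$, then $z=a(z)=0$, which is impossible for $\mu<1$. Finally, $\|y\|^2-\|\psi(y)\|^2$ is $1-\beta^2$ times (19), and this is positive for large $\|y\|$.

From now on $z$ solves (18), and $\bar y,\omega,\mathbb P_\omega$ are as in Lemma 4.2. The central point is a function of $\omega$.

**Sizes.** Call $\omega$ *typical* if $\|\omega\|_\infty$ and $\|\Omega_0^T\omega\|_\infty$ are at most $4\sqrt{\ell/n}$. Since $\omega$ is uniform, this has probability at least $1-n^{-2}$. For typical $\omega$,

$$\sigma\|z\|\le\|\bar y\|\lesssim\vartheta\sqrt{n\ell}.\tag{20}$$

The first inequality holds because $\|a(z)\|=\|z\|$. For the second, note that (19) vanishes and that

$$r_i-2\sqrt\mu\ge\frac{z_i^2}{|z_i|+4}\ge\frac15\min(z_i^2,|z_i|),\qquad a_i(z)=(r_i-2\sqrt\mu)-2\vartheta.$$

Hence each of $z$ and $a(z)$ is the sum of a vector of Euclidean norm at most $3\vartheta\sqrt n$ and a vector of $1$-norm at most $5n\vartheta^2$. Inserting this in $\|\bar y\|=\omega^Tz-\beta\omega^T\Omega_0a(z)$ proves (20).

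Let $J$ index the $K=\lceil200\ell\rceil$ largest of $M_1,\dots,M_N$, with ties broken by index. Define

$$m=\sum_{i\notin J}M_i^2,\qquad\nu=\lfloor c_2\sigma^2m/\ell\rfloor,$$

where the small constant $c_2$ is fixed in Lemma 5.1. By (19), $\sum_{i\le n}r_i\le2n$. Jensen's inequality over the at least $n/2$ indices $i\le n$ outside $J$ gives the first of the bounds

$$m\ge\mu n/8,\qquad m\lesssim(\nu+1)/\kappa_0.\tag{21}$$

The second follows from the definition of $\nu$.

**Decomposition of a solution.** Fix $\omega$, and let $V$ have law $\mathbb P_\omega$. Consider (15), with $Z$ and $g$ depending only on $\omega$. The vector $z$ itself solves (15), with source $d=a(z)-Zz$, and $\psi(\bar y)=C\bar y+\Phi d$.

Write $y=\tau\bar y+y^\perp$ with $y^\perp\perp\bar y$, and put $g'=g-\tau d$. Then $y^\perp=V(Cy^\perp+\Phi g')$, and therefore

$$\|y^\perp\|=\|Cy^\perp+\Phi g'\|,\qquad\psi(\bar y)^T(Cy^\perp+\Phi g')=0.\tag{22}$$

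Moreover, by (16),

$$\zeta=Ty^\perp+T(\tau\bar y+\beta\Omega_0g)=Ty^\perp+\tau z+\beta T\Omega_0g'.\tag{23}$$

By Lemma 4.3 we may write $y^\perp=\lambda PG$.

The next two lemmas are the sources of (R1) and (R2). For $S\subset\{1,\dots,n\}$, let $Z^S$ be $Z_\mu$ with the entries in $S$ replaced by zero.

**Lemma 5.1.** *Let $\omega$ be typical. With $\mathbb P_\omega$-probability at least $1-n^{-7}$, the following holds for all $S\subset\{1,\dots,n\}$ with $|S|\le\nu$ and all $g$ supported on $S$. The solution of (15) with $Z=Z^S$ satisfies*

$$\sum_{i\le N,\ i\notin S}M_i^2\zeta_i^2\gtrsim\kappa_0\|g\|^2.$$

**Proof.** We may assume $\nu\ge1$, so that $\sigma^2m\ge\ell/c_2$. For small $c_2$ we also have $\nu\le\min(m,n)/2$. Fix $S$ and a unit vector $g$, and let $\mathcal E$ be the sum to be estimated. The objects $M,T,C,\Phi,d$ are those of $Z^S$.

Let $B$ consist of the rows of $MT$ outside $S$, and let $F=\|B\|_F$. Then

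$$F^2\ge(m-\nu)/4\ge m/8,\qquad\|MT\|\le1/\sigma,\qquad\|MT\|_F^2\le F^2+\nu/\sigma^2\le2F^2.$$

Let $P'$ be the orthogonal projection whose kernel is spanned by $B\bar y$ and $B\Omega_0g$. Then $\|P'BP\|_F^2\ge F^2-3/\sigma^2\ge F^2/2$. By (12), outside an event of probability $6\exp(-c\sigma^2m)$, with $c$ absolute,

$$\|P'BPG\|\ge F/2,\qquad\|MTPG\|\le2F,$$

and the projection of $CPG$ on the span of $\Phi g$ and $\Phi d$ has norm at most $\sigma F$.

When these bounds hold, (23) gives $\sqrt{\mathcal E}\ge\lambda F/2$. By (14) and (22),

$$\|\Phi g'\|^2=(1-\beta^2)\|MTy^\perp\|^2-2(Cy^\perp)^T\Phi g'\le8\sigma\lambda^2F^2+2\sigma\lambda F\|\Phi g'\|.$$

Hence $\|\Phi g'\|\le4\sqrt\sigma\lambda F$, and so $\|g'\|\le8\sqrt{\mathcal E/\sigma}$.

For $i\le n$ outside $S$ we have $g_i'=-\tau d_i$ and $|d_i|=2-4\mu/r_i\ge2\vartheta$. There are at least $n/2$ such indices, so $|\tau|\vartheta\sqrt n\le\|g'\|$. Also $\|d\|\le2\|z\|\lesssim\vartheta\sqrt{n\ell}/\sigma$ by (20). Therefore

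$$1=\|g\|\le\|g'\|+|\tau|\,\|d\|\lesssim\frac{\sqrt\ell}\sigma\|g'\|\lesssim\sqrt{\mathcal E/\kappa_0}.$$

That is, $\sqrt{\mathcal E}\ge2c'\sqrt{\kappa_0}$ for an absolute $c'>0$ that does not depend on $c_2$.

It remains to make this uniform in $S$ and $g$. Since $Z^Sg=0$, (17) shows that $\sqrt{\mathcal E}$ is a seminorm of $g$ bounded by $\|g\|$. It therefore suffices to have the last estimate on a $c'\sqrt{\kappa_0}$-net of the unit sphere of each $\mathbb R^S$. As $\sigma\ge1/n$, these nets can be chosen with $\exp(\mathrm O(\nu\ell))$ points in total. Since $\nu\ell\le c_2\sigma^2m$, for small $c_2$ the union bound gives a failure probability of at most $6\exp(-c\sigma^2m/2)\le n^{-7}$. □

**Lemma 5.2.** *Let $\omega$ be typical and $\mu\le1/4$. Let $\zeta$ solve (15) with $Z=Z_\mu$, where $g_i=\sqrt\mu M_i$ for $i\le n$ outside $J$ and $g_i=0$ otherwise. With $\mathbb P_\omega$-probability at least $1-n^{-7}$,*

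$$\|M\zeta\|^2\lesssim\mu(\nu+1)\kappa_0^{-2},\qquad\max_{|S|\le\nu}\|\zeta_S\|^2\lesssim\mu(\nu+1)\kappa_0^{-4}.$$

**Proof.** Put $\mathcal E=\|M\zeta\|^2$ and $\Gamma=\sqrt{\mu m}$. Then $\|g\|\le\Gamma$, and $\mu\sqrt n\lesssim\Gamma$ by (21).

Let $P'$ be the orthogonal projection whose kernel is spanned by $MT\bar y$ and $MT\Omega_0g$. The matrix $P'MTP$ differs from $MT$ by a matrix of rank at most three. Its $j$th singular value is thus at least $M_{(j+3)}/2$, where $M_{(1)}\ge M_{(2)}\ge\dots$ are the ordered $M_i$.

Apply (13), in a basis of right singular vectors, with $\eta_j=\min(M_{(j+3)},M_{(K)})^2$. The sum of these weights is at least $m$, and at least $K-3$ times their maximum. So $\|P'MTPG\|^2\ge m/8$ with probability at least $1-n^{-8}$. By (23), this implies

$$\lambda^2m\le8\mathcal E.\tag{24}$$

By (12), with probability at least $1-n^{-8}$ we also have

$$|\psi(\bar y)^TCPG|\lesssim\sqrt\ell\,\|\bar y\|,\qquad|g^TZTPG|\lesssim\sqrt\ell\,\Gamma/\sigma,\qquad\|TPG\|_\infty\lesssim\sqrt\ell/\sigma.\tag{25}$$

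Assume (24) and (25).

We first bound $\tau$. Here $d_i=4\mu/r_i-2\in[-2,-1]$ for $i\le n$, and $d_i=0$ for $i>n$. Since $\Phi d=\psi(\bar y)-C\bar y$ and $\|C\bar y\|\le\|\psi(\bar y)\|$,

$$\psi(\bar y)^T\Phi d\ge\tfrac12\|\Phi d\|^2\ge\tfrac12\sigma^2n.$$

The second equation of (22) reads $\tau\,\psi(\bar y)^T\Phi d=\psi(\bar y)^T(Cy^\perp+\Phi g)$. With (20) and (25) it gives

$$|\tau|\sqrt n+\|g'\|\lesssim X,\qquad\text{where }X=\sigma^{-2}\sqrt\ell\,(\Gamma+\lambda\sqrt\ell).$$

Now insert the last expression of (23) in (17). Since $|z^TZg|\le2n\mu$, we obtain

$$\mathcal E\lesssim\lambda\sqrt\ell\,\Gamma/\sigma+|\tau|n\mu+\|g'\|\Gamma/\sigma+\Gamma^2\lesssim X\Gamma/\sigma\lesssim\kappa_0^{-1}\big(\mu m+\sqrt{\mu\mathcal E}\big),$$

where the last step uses (24). Thus $\mathcal E\lesssim\mu(m\kappa_0^{-1}+\kappa_0^{-2})$, and (21) gives the first assertion.

For the second we may assume $\nu\ge1$. Then $\lambda^2\nu\ell/\sigma^2\lesssim\lambda^2m\lesssim\mathcal E$, and in particular $\lambda^2\ell\lesssim\mathcal E$. By (20), (23) and (25),

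$$\|\zeta_S\|\lesssim\lambda\sqrt{\nu\ell}/\sigma+X\sqrt\ell/\sigma\lesssim\kappa_0^{-1}(\Gamma+\sqrt{\mathcal E}).$$

The first assertion and (21) complete the proof. □

Call $\mu$ *good* if $\omega$ is typical, the conclusion of Lemma 5.1 holds, and, when $\mu\le1/4$, so does that of Lemma 5.2. By Lemma 4.2,

$$\mathbb P(\mu\text{ is not good})\le n^{-2}+\sqrt{2Nn^{-7}}\le1/n.\tag{26}$$

**From the central point to the iterates.** The iterates depend on $V$ in a complicated way. The next lemma avoids this dependence by covering all nearby points at once.

**Lemma 5.3.** *There is a constant $c_3$ such that, if $\mu$ is good, every $(\tilde x,\tilde s,\tilde\mu)\in\mathcal N$ with $\mu\le\tilde\mu\le\mu\exp(1/\sqrt n)$ is $c_3\kappa_0$-regular.*

**Proof.** Let $(x,s)$ be the central point with parameter $\mu$, and put $\chi=\tilde x\tilde s/\mu$. Then $\chi\ge e/2$ and $\|\chi-e\|\lesssim1$. The inequality $(\tilde x-x)^T(\tilde s-s)\ge0$ can be written as

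$$\big\|\sqrt{\tilde x/x}-\sqrt{\tilde s/s}\big\|^2\le\|\sqrt\chi-e\|^2.$$

The product of the ratios $\tilde x/x$ and $\tilde s/s$ is $\chi$. Hence their entries lie between positive absolute constants, and

$$\|x/\tilde x-e\|+\|s/\tilde s-e\|\lesssim1.\tag{27}$$

For $(\Delta x,\Delta s)\in\mathcal L$ put $u=\Delta x/x$, $v=\Delta s/s$, $f=u+v$ and $\zeta=\Omega(\Delta x+\Delta s)$. Tildes will denote the corresponding quantities at $(\tilde x,\tilde s,\tilde\mu)$. We have $\zeta_i=\Delta x_i-\Delta s_i$ for $i\le n$, and $\sum_{i>n}\zeta_i^2=4\Delta x^T\Delta s$. Direct substitution gives, for $i\le n$,

$$\Delta x_i+\Delta s_i=(Z_\mu\zeta)_i+\sqrt\mu M_if_i,\qquad u_i=\frac{s_if_i+\zeta_i}{r_i},\qquad v_i=\frac{x_if_i-\zeta_i}{r_i}.\tag{28}$$

*Proof of (R1).* Let $|S|\le\nu$, and put $Y=\mu\sum_{i\le n,\,i\notin S}(u_i^2+v_i^2)$. Since $|\zeta_i|/r_i\le\max(|u_i|,|v_i|)$ for $i\le n$,

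$$\sum_{i\le N,\ i\notin S}M_i^2\zeta_i^2\le4(Y+\Delta x^T\Delta s).$$

By (28), $\zeta$ solves (15) with $Z=Z^S$ and a sum of two sources. The first is $(\Delta x+\Delta s)_S$. The second has entries $\sqrt\mu M_if_i$ outside $S$, and its solution $\zeta'$ satisfies $\sum_{i\notin S}M_i^2\zeta_i'^2\le8Y$ by the observation after (17). Applying Lemma 5.1 to $\zeta-\zeta'$ gives

$$\kappa_0\|(\Delta x+\Delta s)_S\|^2\lesssim Y+\Delta x^T\Delta s.$$

By monotonicity, $-2\sum_{i\in S}\Delta x_i\Delta s_i\le Y$. Hence

$$\kappa_0\sum_{i\in S}(\Delta x_i^2+\Delta s_i^2)\lesssim Y+\Delta x^T\Delta s.\tag{29}$$

Because $x^0=s^0=e$, the sum on the left is $\tilde\mu$ times the sum on the left of (R1) at $(\tilde x,\tilde s,\tilde\mu)$. Let $D$ be the right-hand side of (R1) there. Then $\Delta x^T\Delta s\le\tilde\mu D$, since $\tilde u_i\tilde v_i\le\tilde f_i^2$. Also $Y\lesssim\tilde\mu D$, by the bounds on the ratios and by (9), which uses only monotonicity. So (R1) holds with $\kappa=c_3\kappa_0$ for all small $c_3$.

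*Proof of (R2).* If $\mu>1/4$, then $n\lesssim m$ by (21), and (5) gives $\|\tilde u(e)\|_*^2\lesssim(\nu+1)/(\kappa\kappa_0)$. This suffices for small $c_3$.

Let $\mu\le1/4$. By (28), the vector $\zeta$ of Lemma 5.2 belongs to the direction in $\mathcal L$ with $f_i=1$ outside $J$ and $f_i=0$ on $J$. For this direction,

$$|\Delta x_i|,\,|\Delta s_i|\le|\zeta_i|+\sqrt\mu M_if_i,\qquad\|u\|_\infty,\,\|v\|_\infty\le1+\|M\zeta\|/\sqrt\mu.$$

As in Section 3, name the variables so that $\tilde x\ge\tilde s$. Then $\tilde x_i\gtrsim r_i$, so $\tilde u_i^2\lesssim M_i^2\Delta x_i^2/\mu$. Also $\rho_i\tilde u_i^2=\Delta x_i^2/(\tilde x_i\tilde s_i)\lesssim\Delta x_i^2/\mu$. By Lemma 5.2 and (21),

$$\|\tilde u\|_*^2\lesssim m+\Big(\|M\zeta\|^2+\max_{|S|\le\nu}\|\zeta_S\|^2\Big)\Big/\mu\lesssim(\nu+1)\kappa_0^{-4}.$$

At $(\tilde x,\tilde s,\tilde\mu)$ this direction has right-hand side $\tilde f=f+(x/\tilde x-e)u+(s/\tilde s-e)v$. By (27),

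$$\|\tilde f-e\|^2\lesssim K+\|M\zeta\|^2/\mu\lesssim(\nu+1)\kappa_0^{-2}.$$

Add the solution of (1) with right-hand side $e-\tilde f$, and bound it by (5). This gives

$$\|\tilde u(e)\|_*^2\lesssim(\nu+1)(\kappa_0^{-4}+\kappa_0^{-2}\kappa^{-1}),$$

which implies (R2) when $c_3$ is small enough. □

**Proof of Theorem 2.3.** An accepted long step lies in $\mathcal N$ and has a smaller parameter than $\mathrm{LS}(w^k)$. So (i) follows from (LS1) and the definition of $q$.

For (ii), decrease $\bar\mu$ in (LS2) until $\mu_\sharp\le\exp(-\alpha^4)\mu$ whenever $\mu\le\bar\mu$. Below this value Algorithm 2.2 consists of consecutive applications of LS, and (LS2) applies.

For (iii), take $c_0\le\min(c_1c_3,1/2)$. If $n$ is bounded by an absolute constant, or if $\sigma<1/n$, then $\sqrt n\lesssim\alpha^{-4}$ and (i) suffices. Otherwise consider the intervals

$$I_j=\big(\exp(-j/\sqrt n),\ \exp(-(j-1)/\sqrt n)\big],\qquad1\le j\le1+\sqrt nL,$$

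which cover $[\epsilon,1]$. Call $I_j$ good if its left endpoint is good. The law of $V$ in (4) is the uniform law on $\mathrm O(N)$ conditioned on an event of probability $1/2$. By (26), each $I_j$ therefore fails to be good with probability at most $2/n$.

Suppose that $\mu_k$ lies in a good interval. By Lemmas 5.3 and 3.3, the long step from $w^k$ is accepted if it is called. In either case $\mu_{k+1}\le\exp(-\alpha^4)\mu_k$, so there are at most $1+\alpha^{-4}L$ such iterations. By (LS1), at most $11$ iterations start in any one interval. The expected number of master iterations is thus at most

$$1+\alpha^{-4}L+22(1+\sqrt nL)/n\lesssim\alpha^{-4}L.\qquad\square$$
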